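# The Optimal Gradient Complexity of Multi-Pass Methods for Least Squares in the Interpolation Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing data lets stochastic gradient descent (SGD) reach the best attainable excess risk on hard least squares problems, but it takes polynomially many passes to do so. We determine how much of this computation is unavoidable. The setting is Gaussian linear regression with covariance eigenvalues of order $i^{-a}$, a Gaussian prior with signal of order $i^{-b}$ in the $i$-th eigendirection, and any noise variance $\sigma^2$. We allow every randomized, adaptive method that works with linear combinations and inner products of the feature vectors. Each example and each inner product costs one unit, as does a stochastic gradient. For $1<b<2a$, the least cost of reaching excess risk $k^{1-b}$ is
$$\Theta\big(k+\sigma^2k^b+k^{2a/(a+2)}\big),$$
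up to a polylogarithmic factor when $a=2$. The first two terms are the sample complexity. The third is a computational barrier that no amount of data removes. In particular, at constant noise, a constant number of passes suffices for statistical optimality if and only if $b\ge 2a/(a+2)$.

## 1 Introduction

The case for *stochastic gradient descent* (SGD) over *gradient descent* (GD) is largely computational. Zou et al. (2022) made this precise for least squares in the interpolation regime. They showed that multi-pass SGD never has a smaller expected excess risk than GD with the same stepsize and iteration number. They also showed that, for polynomially decaying spectra, it reaches the same order of risk with a smaller *gradient complexity*, that is, with fewer stochastic gradient evaluations.

This comparison of two algorithms leaves the cost of the learning problem itself undetermined. On hard instances SGD uses a number of passes that grows polynomially with the sample size (Pillaud-Vivien et al., 2018; Lin et al., 2025). Momentum, variance reduction and preconditioning all lower the exponent. To our knowledge, no earlier result shows that an adaptive method needs more than a constant number of passes on these problems.

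We determine the optimal gradient complexity in the polynomial-decay model of Zou et al. (2022) with Gaussian data, and in its extension to the priors of Lin et al. (2025). Our contributions are as follows.

- **A lower bound for adaptive methods.** When $a>2$, reaching excess risk $k^{1-b}$ takes $\Omega(k^{2a/(a+2)})$ inner products. This holds even with unlimited noiseless data, memory and scalar computation.
- **A matching method.** A multilevel mini-batch method attains the optimal sample complexity and the optimal gradient complexity simultaneously. It loses no logarithmic factor when $a\ne2$.
- **A reduction from linear algebra to prediction.** We hide a hard linear system inside a power-law covariance. Its hard directions carry a vanishing share of the signal, so a learner could afford to ignore them. We show that the learner cannot tell which directions they are, and must therefore solve the system.

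With $n$ examples, the number of passes (cost divided by $n$) that is necessary and sufficient for the optimal order of risk is:

- *Constant noise:* $\Theta(1)$ if $b\ge\frac{2a}{a+2}$, and $\Theta\big(n^{\frac{2a}{(a+2)b}-1}\big)$ otherwise.
- *No noise:* $\Theta(1)$ if $a<2$, and $\Theta\big(n^{\frac{a-2}{a+2}}\big)$ if $a>2$.

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend only on the parameters $a,b,\Gamma$ of Assumption 3.1. In particular they do not depend on $\sigma$. We write $\|v\|_M^2=v^\top Mv$, $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ and $H_\tau=H+\tau I$.

## 2 Related Work

**Risk Bounds for Multi-Pass SGD.** Lin and Rosasco (2017) and Pillaud-Vivien et al. (2018) obtain minimax rates, Zou et al. (2022) obtain spectrum-dependent bounds, and Lin et al. (2025) obtain scaling laws. One pass of momentum SGD is statistically optimal when $b\ge a^2/(2a-1)$ (arXiv:2612.08755, which also studies preconditioning). In a noiseless online model, Yarotsky (2025) improves the convergence exponent of SGD by a factor of up to $\min\{2,a\}$. This anticipates the threshold $a=2$ in our upper bound. These works analyze particular algorithms.

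**Lower Bounds for Optimization.** The finite-sum bounds of Woodworth and Srebro (2016) use components that are not squared linear residuals. The bounds of Lee and Sidford (2013) and Arjevani and Shamir (2016) restrict how a method chooses its updates. Braverman et al. (2020) use Wishart matrices to bound the number of matrix-vector products needed for a linear system; see also Dereziński et al. (2026).

The closest result is that of Dorn et al. (2026), who treat adaptive scalar measurements of a Wishart matrix. Our Lemma 5.1 is a form of their result, and we claim no novelty for it. These bounds concern solving a specially built optimization problem. They do not show that learning under a given spectrum and prior requires solving one.

**Recursive Preconditioning.** Our method builds on the regularized preconditioning chains of Dereziński and Sidford (2025), which also end in a Woodbury solve. Its basic step is the scaled Newton-Schulz step (Pan and Schreiber, 1991), arranged as in algebraic multilevel iteration (Axelsson and Vassilevski, 1989). Growing the sample while shrinking the regularization follows Mokhtari et al. (2016). Our part is a choice of levels that avoids losing a constant factor per level, together with the statistical analysis.

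## 3 Problem Setup

Features lie in an infinite-dimensional separable Hilbert space. Fix $a>1$, $b\in(1,2a)$, $\Gamma>1$ and $\sigma\ge0$, and put $\beta=b/a$.

**Assumption 3.1.**

- **A.** $x\sim\mathcal N(0,H)$, where $H$ is injective and its eigenvalues satisfy $\Gamma^{-1}i^{-a}\le\lambda_i\le\Gamma i^{-a}$. We call such an $H$ *admissible*.
- **B.** The label is $\langle w^*,x\rangle+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$.
- **C.** $w^*\sim\mathcal N(0,H^{\beta-1})$, independently of the features and the noise.

The signal in the $i$-th eigendirection is $\lambda_i^\beta\asymp i^{-b}$. The case $b=a$ is the isotropic prior of Zou et al. (2022). The scale of the prior is normalized to one, so $\sigma^{-2}$ measures the signal-to-noise ratio.

Since $w^*$ may have infinite norm, we work with $\theta^*=H^{1/2}w^*\sim\mathcal N(0,H^\beta)$. For $n$ independent examples, the features, labels and Gram matrix are
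$$X=ZH^{1/2},\qquad y=Z\theta^*+\xi,\qquad A=XX^\top=ZHZ^\top,$$
where $Z$ has independent standard Gaussian entries. Almost surely $A$ is invertible, so the data can be interpolated. The excess risk is
$$\mathcal E(w)=\tfrac12\|w-w^*\|_H^2=\tfrac12\|H^{1/2}w-\theta^*\|^2 .$$

**Span Methods.** An *$(n,q)$-span method* receives the labels $y\in\mathbb R^n$ and makes $q$ queries. A query is a pair $\alpha,\alpha'\in\mathbb R^n$, and its answer is the exact inner product $\langle X^\top\alpha,X^\top\alpha'\rangle=\alpha^\top A\alpha'$. The method then chooses $\alpha$ and outputs $w=X^\top\alpha$. Every choice is an arbitrary measurable function of $y$, earlier answers and a random seed. The method knows $a,b,\Gamma,\sigma$, but not $H$. Its *cost* is $n+q$.

A stochastic gradient $x_i(\langle x_i,w\rangle-y_i)$ takes one query. The class therefore contains GD and SGD started at zero, with any sampling order, batch sizes, averaging and momentum. It also contains variance reduction, dual coordinate ascent, conjugate gradients, line search, L-BFGS and Nyström methods, each charged for the inner products it computes.

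The class excludes methods that read individual coordinates, such as Adam or feature sketching. Some restriction is needed, because one gradient reveals an entire example if coordinates can be processed for free.

**Gradient Complexity.** As in Zou et al. (2022), risk is controlled in probability over the features and in expectation over everything else. A method is *$\varepsilon$-accurate* if, for every admissible $H$,
$$\mathbb P\big(\mathbb E[\mathcal E(w)\mid X]\le\varepsilon\big)\ge0.9 .$$
Let $\mathsf G(\varepsilon)$ be the least cost of an $\varepsilon$-accurate span method. Throughout, we write
$$\varepsilon=k^{1-b},\qquad n_\varepsilon=k+\sigma^2k^b,$$
and assume that $k$ exceeds a large constant. Up to constants, $k$ is the number of eigendirections that must be learned.

## 4 Main Results

Our first theorem holds for every sample size and every noise level.

**Theorem 4.1 (Lower bound).** *Suppose that Assumption 3.1 holds with $a>2$. Every $\varepsilon$-accurate $(n,q)$-span method has*
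$$q\gtrsim k^{2a/(a+2)}.$$
*This remains true if each query may return $\langle Q,A\rangle$ for an arbitrary matrix $Q$.*

The constant $\Gamma$ may be arbitrarily close to one. The bound thus applies even when every eigenvalue is known to within one percent.

**Theorem 4.2 (Upper bound).** *Suppose that Assumption 3.1 holds. There is an $\varepsilon$-accurate $(n,q)$-span method with $n\lesssim n_\varepsilon$ and*
$$q\lesssim\begin{cases}n_\varepsilon+k^{2a/(a+2)},&a\ne2,\\ n_\varepsilon+k\log^4k,&a=2.\end{cases}$$
*All of its queries have the form $\langle x_i,v\rangle$.*

We complement these with a standard Bayes risk calculation.

**Proposition 4.3.** *Every $\varepsilon$-accurate estimator, whatever its computational cost, uses $n\gtrsim n_\varepsilon$ examples.*

Together, the three statements determine the gradient complexity.

**Corollary 4.4 (Optimal gradient complexity).** *Under Assumption 3.1 with $a\neq2$,*
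$$\mathsf G(k^{1-b})\asymp k+\sigma^2k^b+k^{2a/(a+2)}.$$
*For $a=2$ we have $n_\varepsilon\lesssim\mathsf G(k^{1-b})\lesssim n_\varepsilon+k\log^4k$.*

**Number of Passes.** Given $n$ examples, let $k_n=\min\{n,(n/\sigma^2)^{1/b}\}$. By Theorem 4.2 and Proposition 4.3, the best attainable risk has order $k_n^{1-b}$. Since $k_n+\sigma^2k_n^b\asymp n$, attaining this order costs
$$\Theta\big(n+k_n^{2a/(a+2)}\big)$$
when $a\ne2$. Taking $\sigma\asymp1$ and $\sigma=0$ gives the pass counts in the introduction. For $\sigma\asymp1$ they include $a=2$, because $k\log^4k\lesssim k^b$.

**Comparison with Existing Results.** Take $\sigma\asymp1$ and $b\le a$. The table lists the cost of reaching the optimal risk $n^{(1-b)/b}$, omitting logarithms. The third and fourth rows evaluate the usual complexity bounds at the ridge parameter $n^{-a/b}$.

| Method | Cost | Passes for $a=4$, $b=6/5$ |
|---|---|---|
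| GD | $n^{1+a/b}$ | $n^{10/3}$ |
| Multi-pass SGD (Lin et al., 2025) | $n^{a/b}$ | $n^{7/3}$ |
| Accelerated variance reduction (Allen-Zhu, 2017) | $n^{(1+a/b)/2}$ | $n^{7/6}$ |
| Nyström with preconditioning (Rudi et al., 2017) | $n^{1+1/b}$ | $n^{5/6}$ |
| **Optimum (Corollary 4.4)** | $n^{\max\{1,\frac{2a}{(a+2)b}\}}$ | $n^{1/9}$ |

The exponent for SGD grows without bound in $a$, whereas the optimal exponent stays below $2$. For $b<2a/(a+2)$, however, it stays above $1$, so no span method gets by with a constant number of passes.

## 5 Overview of the Proof Technique

The exponent comes from a balance. Handling the top $m$ eigendirections directly costs $m^2$ inner products. What remains has condition number $(k/m)^a$, so an accelerated method returns to these directions $(k/m)^{a/2}$ times, paying $m$ each time. The two costs agree at $m=k^{a/(a+2)}$.

This section proves both theorems from four lemmas, which are proved in the appendices.

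### 5.1 Hiding a Linear System: Proof of Theorem 4.1

Let $G$ be an $m\times(m+5)$ standard Gaussian matrix, and let $W=GG^\top/(9m)$. Its eigenvalues $\mu_1<\dots<\mu_m$ have joint density
$$p(\mu)\propto\prod_i\mu_i^2e^{-9m\mu_i/2}\prod_{i<l}(\mu_l-\mu_i),$$
which we set to zero outside the ordered positive region. A *linear measurement* of $W$ is a number $\langle Q,W\rangle$.

**Lemma 5.1 (after Dorn et al., 2026).** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for all large $m$. Let $g\sim\mathcal N(0,I_m)$ be independent of $W$. If a randomized algorithm sees $g$, makes at most $c_0m^2$ adaptive linear measurements of $W$, and outputs $u$, then*
$$\mathbb P\big(\|u-W^{-1}g\|\le c_0m^2\big)\le1/2 .$$

We will make a multiple of $W$ a block of $H$ and use the learner to approximate $W^{-1}g$. There are two obstacles.

First, a hard direction of $W$ carries signal of order $k^{-b}$, while the learner may make an error of order $k^{1-b}$. We recover the missing factor $k$ by surrounding the eigenvalues of $W$ with about $k$ random decoys. This requires that no eigenvalue of $W$ be pinned down by the others.

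**Lemma 5.2.** *(i) For every $j$, $(\mathbb E\mu_j^{-2})^{1/2}\le36m^2/j^2$.*

*(ii) Let $a>2$ and $\vartheta=1-1/a$. Write $p(t,\mu_{-j})$ for the density with $\mu_j=t$. Then*
$$\sum_{j=1}^m\int\sup_{t>0}\big[t^{-\vartheta}p(t,\mu_{-j})\big]\,d\mu_{-j}\lesssim m^{2\vartheta+2}.$$

Second, generating the labels requires a sample from $\mathcal N(0,W^\beta)$, and $W$ is unknown. We use a polynomial in $W$ whose effect on the likelihood is bounded.

**Lemma 5.3.** *For $\beta\in(0,2)$ and every integer $L\ge2$, there is a polynomial $f$ of degree less than $L$ with $f(0)=L^{-\beta}$ such that $r(x)=f(x)/x^{\beta/2}$ satisfies*
$$r(x)\ge3/4,\qquad|r(x)-1|\le1/(L^2x),\qquad x\in(0,1].$$

Now fix an $\varepsilon$-accurate $(n,q)$-span method. Let $m=\lfloor ck^{a/(a+2)}\rfloor$, where the small constant $c$ is chosen last. Suppose for a contradiction that $q\le c_0m^2/2$.

**Step 1: the covariance.** Set
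$$h=\frac{\Gamma^{1/a}-1}2,\qquad\zeta=\Big(\frac hm\Big)^a,\qquad\mu_0=\frac1{3600m^2},\qquad K=\Big\lfloor\frac{m\mu_0^{-1/a}}{100}\Big\rfloor\asymp m^{(a+2)/a}.$$
Let $U_1,\dots,U_K$ be independent and uniform on $(0,1)$. The *decoys* $t_l=\mu_0U_l^{-a}$ have density $\rho(t)=a^{-1}\mu_0^{1/a}t^{-1-1/a}$ on $[\mu_0,\infty)$. Define
$$H=\zeta W\ \oplus\ \zeta\operatorname{diag}(t_1,\dots,t_K)\ \oplus\ \operatorname{diag}(i^{-a})_{i\ge1}.$$

For large $m$, each of the following events has probability at least $0.99$:

- $\mu_1\ge\mu_0$, by Lemma 5.2(i) and Markov's inequality.
- $\mu_m\le1$, by the standard bound on $\|G\|$.
- $\#\{l:U_l\le s\}\le100Ks$ for all $s>0$, by Doob's inequality for the reverse martingale $\#\{l:U_l\le s\}/(Ks)$.

On their intersection, for every $x>0$, each of the first two blocks has at most $hx^{-1/a}$ eigenvalues in $[x,\infty)$. Hence $H$ has at most $(1+2h)x^{-1/a}=(\Gamma/x)^{1/a}$ such eigenvalues, which gives $\lambda_i\le\Gamma i^{-a}$. The third block gives $\lambda_i\ge i^{-a}$. So $H$ is admissible.

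Let $\mathbb P$ denote the experiment that draws this $H$, draws the data as in Section 3, and runs the method. Define the event
$$\mathcal G=\big\{H\text{ admissible},\ \ \mu_0\le\mu_1,\ \ \mu_m\le1,\ \ \mathbb E[\mathcal E(w)\mid H,X]\le\varepsilon\big\}.$$
It is determined by $(H,Z)$, and $\mathbb P(\mathcal G)\ge0.97\cdot0.9>0.87$.

**Step 2: the learner cannot neglect the hidden block.** Let $e\in\mathbb R^m$ be the first block of the error $H^{1/2}w-\theta^*$. We claim that
$$\mathbb E\big[\|W^{-1}e\|^2\,\mathbf 1_{\mathcal G}\big]\lesssim\varepsilon m^4/K.\tag{1}$$

For $s\in(0,\infty)^{m+K}$, run the method with covariance $H(s)=\zeta\operatorname{diag}(s)\oplus\operatorname{diag}(i^{-a})$. If $H(s)$ is admissible, put
$$\phi_j(s)=\mathbb E\Big[\big(H(s)^{1/2}w-\theta^*\big)_j^2\ \mathbf 1\{\mathbb E[\mathcal E(w)\mid X]\le\varepsilon\}\Big],\qquad j\le m+K.$$
Otherwise put $\phi_j(s)=0$. Then $\sum_j\phi_j(s)\le2\varepsilon$ for every $s$.

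The method's coefficients depend on the data only through $A$ and $y$, which do not change under an orthogonal change of basis in feature space. This has two consequences. Permuting the entries of $s$ permutes the values $\phi_j(s)$ in the same way. Also, diagonalizing $W$ bounds the left side of (1) by
$$\sum_{j\le m}\mathbb E\big[\mu_j^{-2}\,\mathbf 1\{\mu_j\ge\mu_0\}\,\phi_j(\mu_1,\dots,\mu_m,t_1,\dots,t_K)\big].\tag{2}$$

Fix $j$ and $\mu_{-j}$. Let $\bar\phi_j(t)$ be the average of $\phi_j$ over the decoys when the $j$-th entry equals $t$. If that entry were drawn from $\rho$, it would be exchangeable with the $K$ decoys. Therefore
$$\int\bar\phi_j(t)\rho(t)\,dt\le\frac{2\varepsilon}{K+1}.$$
The $j$-th term of (2) is consequently at most
$$\frac{2\varepsilon}{K+1}\int\sup_{t\ge\mu_0}\frac{p(t,\mu_{-j})}{t^2\rho(t)}\,d\mu_{-j}.$$
Here $1/(t^2\rho(t))=a\mu_0^{-1/a}t^{-\vartheta}$. By Lemma 5.2(ii), the sum (2) is $\lesssim(\varepsilon/K)\,m^{2/a}m^{2\vartheta+2}=\varepsilon m^4/K$. This proves (1).

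**Step 3: simulated labels.** Take $f$ from Lemma 5.3 with $L=\lfloor c_0m/2\rfloor$. Let $\mathbb Q$ be the same experiment as $\mathbb P$, except that the first block of $\theta^*$ is $\zeta^{\beta/2}f(W)g$. The law of $(H,Z)$ is unchanged, so the same event $\mathcal G$ has $\mathbb Q(\mathcal G)>0.87$.

On $\{\mu_m\le1\}$ we have $d\mathbb Q/d\mathbb P=\exp(\Lambda)$, where $\Lambda$ is the log-likelihood ratio of the two Gaussian laws of that block. With $r_j=r(\mu_j)\ge3/4$,
$$\mathbb E_{\mathbb Q}[\Lambda\mid W]=\sum_j\Big(\frac{r_j^2-1}2-\log r_j\Big)\le2\sum_j(r_j-1)^2\le\frac2{L^4}\sum_j\mu_j^{-2}.$$
The right side has bounded expectation by Lemma 5.2(i). The negative part of $\Lambda$ is at most $\exp(-\Lambda)$, which has conditional mean one. By Markov's inequality there is an absolute constant $C_*$ with $\mathbb Q(\mu_m\le1,\ \Lambda>C_*)\le0.01$.

Put $\mathcal G'=\mathcal G\cap\{\Lambda\le C_*\}$. Then $\mathbb Q(\mathcal G')>0.86$, and by (1),
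$$\mathbb E_{\mathbb Q}\big[\|W^{-1}e\|^2\mathbf 1_{\mathcal G'}\big]\le\exp(C_*)\,\mathbb E\big[\|W^{-1}e\|^2\mathbf 1_{\mathcal G}\big]\lesssim\varepsilon m^4/K.\tag{3}$$

**Step 4: the solver.** Given $g$ and measurement access to $W$, we can run the experiment $\mathbb Q$. We sample the decoys, $Z$, the noise and the other blocks of $\theta^*$ ourselves. Computing $Wg,\dots,W^{L-1}g$ takes at most $Lm$ measurements and determines $y$.

Let $Z_1$ consist of the first $m$ columns of $Z$. A query $\langle Q,A\rangle$ equals $\zeta\langle Z_1^\top QZ_1,W\rangle$ plus a known number, so it takes one measurement. In total we use at most $Lm+q\le c_0m^2$ measurements.

The output $w=X^\top\alpha$ satisfies $H^{1/2}w=HZ^\top\alpha$, so
$$e=\zeta WZ_1^\top\alpha-\zeta^{\beta/2}f(W)g.$$
Write $f(x)=L^{-\beta}+xf_1(x)$. Without further measurements we can form
$$u=L^\beta\big(\zeta^{1-\beta/2}Z_1^\top\alpha-f_1(W)g\big),\qquad\text{and then}\qquad u-W^{-1}g=L^\beta\zeta^{-\beta/2}W^{-1}e.$$
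Since $(L^2/\zeta)^\beta\asymp m^{(a+2)\beta}\asymp K^b$, inequality (3) gives
$$\mathbb Q\big(\mathcal G'\cap\{\|u-W^{-1}g\|>c_0m^2\}\big)\lesssim K^{b-1}\varepsilon=(K/k)^{b-1}.$$

No hidden constant depends on the constant $c$ in the definition of $m$. For small $c$, this probability is therefore at most $0.1$. The solver then succeeds with probability above $0.76$, contradicting Lemma 5.1. Hence $q>c_0m^2/2\gtrsim k^{2a/(a+2)}$. ∎

### 5.2 A Multilevel Method: Proof of Theorem 4.2

For $\tau\in(0,1]$, let $D(\tau)=\tau^{-1/a}$. Admissibility gives $\operatorname{tr}(HH_\tau^{-1})\lesssim D(\tau)$.

We use the following bound of Koltchinskii and Lounici (2017). Let $\hat S$ be the empirical covariance of $N$ independent centered Gaussian vectors with covariance $S\preceq I$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat S-S\|\lesssim\sqrt{(\operatorname{tr}S+t)/N}+(\operatorname{tr}S+t)/N.$$
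Apply this to $H_\tau^{-1/2}x$. For every $C_0\ge1$ we get a constant $C_1$ with the following property. If $\delta\le1/2$ and $\Sigma$ is the empirical covariance of at least $C_1D(\tau)/\delta^2$ examples, then
$$e^{-\delta}H_\tau\preceq\Sigma+\tau I\preceq e^\delta H_\tau\quad\text{with probability at least }1-e^{-C_0D(\tau)}.\tag{4}$$

**Lemma 5.4.** *Let $\tau\in(0,1]$, $m=\tau^{-1/(a+2)}$ and $C_0\ge1$. From $O(D(\tau))$ examples one can build a self-adjoint operator $R_\tau$ such that, with probability at least $1-3me^{-C_0m}$,*
$$e^{-0.02}H_\tau^{-1}\preceq R_\tau\preceq e^{0.02}H_\tau^{-1}.$$
*Building $R_\tau$ and applying it to one vector in the span of the data takes $O(D(\tau)+m^2)$ queries $\langle x_i,v\rangle$ if $a\ne2$, and $O(D(\tau)\log^4(2/\tau))$ queries if $a=2$. The constants also depend on $C_0$.*

**The method.** Start from $w_0=0$. At stage $i=1,\dots,T$, set $\tau=2^{-i}$, build $R_\tau$, and take a fresh batch $\mathcal B_i$ of size
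$$n_i=\big\lceil10^4C_1D(\tau)+\sigma^2D(\tau)^b\big\rceil.$$
Then make one preconditioned step:
$$w_i=w_{i-1}-R_\tau\gamma_i(w_{i-1}),\qquad\gamma_i(w)=\frac1{n_i}\sum_{j\in\mathcal B_i}x_j(\langle x_j,w\rangle-y_j)+\tau w.$$

Let $\mathcal F$ be the event that, at every stage, the conclusion of Lemma 5.4 holds and the empirical covariance $\Sigma_i$ of $\mathcal B_i$ satisfies (4) with $\delta=0.01$. This event depends only on $X$. With $m_i=2^{i/(a+2)}$, it fails with probability at most $\sum_i4m_ie^{-C_0m_i}$. We fix $C_0$ so that this sum is at most $0.05$.

**Risk.** We track the population ridge solution $\bar w_\tau=H_\tau^{-1}H^{1/2}\theta^*$. Put $\varepsilon_i=D(2^{-i})^{1-b}$. For $\tau=2^{-i}$, splitting the sum at $j=D(\tau)$ gives
$$2\,\mathbb E\,\mathcal E(\bar w_\tau)=\sum_j\frac{\tau^2\lambda_j^\beta}{(\lambda_j+\tau)^2}\lesssim\varepsilon_i .\tag{5}$$
Comparing term by term with (5),
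$$\mathbb E\|\bar w_\tau-\bar w_{2\tau}\|_{H_\tau}^2=\sum_j\frac{\tau^2\lambda_j^{1+\beta}}{(\lambda_j+\tau)(\lambda_j+2\tau)^2}\lesssim\varepsilon_i.\tag{6}$$
Given $\theta^*$, the vector $\gamma_i(\bar w_\tau)$ is an average of independent centered terms. The Gaussian fourth-moment formula yields
$$\mathbb E\|\gamma_i(\bar w_\tau)\|^2_{H_\tau^{-1}}\le\frac{\operatorname{tr}(HH_\tau^{-1})}{n_i}\big(6\,\mathbb E\,\mathcal E(\bar w_\tau)+\sigma^2\big)\lesssim\varepsilon_i.\tag{7}$$

The error obeys
$$w_i-\bar w_\tau=\big(I-R_\tau(\Sigma_i+\tau I)\big)(w_{i-1}-\bar w_\tau)-R_\tau\gamma_i(\bar w_\tau).$$
On $\mathcal F$, the operator in parentheses has norm at most $1/2$ with respect to $\|\cdot\|_{H_\tau}$. Also $\|R_\tau v\|_{H_\tau}\le2\|v\|_{H_\tau^{-1}}$ for every $v$.

Let $\Delta_i^2=\mathbb E[\|w_i-\bar w_\tau\|_{H_\tau}^2\mathbf 1_{\mathcal F}]$ with $\tau=2^{-i}$. From (6), (7) and $H_\tau\preceq H_{2\tau}$,
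$$\Delta_i\le\tfrac12\Delta_{i-1}+C\sqrt{\varepsilon_i},\qquad\Delta_0^2\le\operatorname{tr}H^\beta\lesssim1.$$
Since $\sqrt{\varepsilon_{i-1}/\varepsilon_i}=2^{(b-1)/(2a)}<2$, it follows that $\Delta_T^2\lesssim\varepsilon_T$. Together with (5), this gives $\mathbb E[\mathcal E(w_T)\mathbf 1_{\mathcal F}]\le C\varepsilon_T$.

Choose the smallest $T$ with $C\varepsilon_T\le\varepsilon/20$. Markov's inequality shows that the method is $\varepsilon$-accurate.

**Cost.** This choice has $D(2^{-T})\asymp k$ and $m_T^2\asymp k^{2a/(a+2)}$. The bounds on examples and queries grow geometrically over the stages. Their totals are therefore within a constant factor of the bounds for the last stage, which are those of the theorem. ∎

## 6 Conclusion and Discussion

For least squares with power-law spectrum and prior, the optimal gradient complexity is the sample complexity plus $k^{2a/(a+2)}$. Multi-pass SGD is polynomially suboptimal whenever $b<a$ and the noise is constant. On sufficiently hard problems, polynomially many passes are nevertheless necessary for every span method. Three questions remain open.

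**The boundary case** $a=2$ has a gap of at most $\log^4k$ between our bounds when the noise is very small.

**Iteration complexity** is unrestricted in our model. Enlarging the batch that is inverted directly reduces the number of sequential steps and increases the number of queries. We do not know whether that trade-off is optimal.

**Methods with coordinate access** are outside Theorem 4.1. A lower bound for them would have to limit another resource, such as memory.

## A Lemmas for the Lower Bound

### A.1 Proof of Lemma 5.2

(i) Let $s=\lfloor j/2\rfloor$, and let $W'$ be the leading principal submatrix of $W$ of size $m-s$. By interlacing, $W'$ has at least $j-s\ge j/2$ eigenvalues that are at most $\mu_j$. Hence $\mu_j^{-1}\le(2/j)\operatorname{tr}W'^{-1}$.

Each diagonal entry of $W'^{-1}$ is distributed as $9m/\chi^2_{s+6}$. Its $L^2$ norm is at most $9m/(s+2)\le18m/j$. The triangle inequality in $L^2$ proves (i).

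(ii) Fix $j$ and $\mu_{-j}$. The function $t\mapsto t^{-\vartheta}p(t,\mu_{-j})$ vanishes at the left end of its support. Its supremum is therefore at most the integral of the positive part of its derivative. Dropping the negative terms of the logarithmic derivative gives
$$\int\sup_t\big[t^{-\vartheta}p(t,\mu_{-j})\big]d\mu_{-j}\le\mathbb E\Big[\mu_j^{-\vartheta}\Big(\frac2{\mu_j}+\sum_{i<j}\frac1{\mu_j-\mu_i}\Big)\Big].\tag{8}$$

Next fix $\mu_j,\dots,\mu_m$. The density vanishes on the boundary of the simplex $0<\mu_1<\dots<\mu_{j-1}<\mu_j$, so $\sum_{i<j}\partial_ip$ integrates to zero over it. In this sum the interactions among the first $j-1$ eigenvalues cancel, leaving
$$\mathbb E\Big[\sum_{i<j}\Big(\frac2{\mu_i}-\frac{9m}2-\sum_{l\ge j}\frac1{\mu_l-\mu_i}\Big)\ \Big|\ \mu_j,\dots,\mu_m\Big]=0.$$
Thus the conditional mean of $\sum_{i<j}(\mu_j-\mu_i)^{-1}$ is at most that of $\sum_{i<j}2/\mu_i$.

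The sum of (8) over $j$ is therefore at most $2\,\mathbb E[\operatorname{tr}W^{-\vartheta}\operatorname{tr}W^{-1}]$. By the Cauchy-Schwarz and Jensen inequalities and part (i), this is
$$\lesssim\sum_j(m^2/j^2)^\vartheta\cdot\sum_jm^2/j^2\lesssim m^{2\vartheta+2}.$$
The last step uses $2\vartheta>1$, which is the condition $a>2$. ∎

### A.2 Proof of Lemma 5.3

Let $T_L$ be the Chebyshev polynomial and define the Fejér polynomial
$$F(x)=\frac{1-T_L(1-2x)}{2L^2x}.$$
It has degree $L-1$ and $F(0)=1$. The identity $F(\sin^2\varphi)=\sin^2(L\varphi)/(L\sin\varphi)^2$ shows that $0\le F(x)\le\min\{1,1/(L^2x)\}$ on $(0,1]$. Convexity of $T_L$ on $[1,\infty)$ shows that $F(-t)\ge1$ for $t\ge0$.

Put $\gamma=\beta/2\in(0,1)$, and let $c_\gamma$ be the constant with $x^\gamma=c_\gamma\int_0^\infty\frac x{x+t}t^{\gamma-1}dt$. Define
$$f_0(x)=c_\gamma\int_0^\infty\frac x{x+t}\Big(1-\frac{F(x)}{F(-t)}\Big)t^{\gamma-1}dt.$$
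For each $t$, the integrand is a polynomial in $x$ of degree less than $L$ that vanishes at $0$. The integral converges absolutely at every $x\in(0,1]$, and hence coefficientwise. So $f_0$ is a polynomial of the same kind, and $x^\gamma(1-F)\le f_0\le x^\gamma$ on $(0,1]$.

Let $f=f_0+L^{-\beta}F$, so that $f(0)=L^{-\beta}$. With $s=L^2x$,
$$1-F+s^{-\gamma}F\le r\le1+s^{-\gamma}F.$$
If $s\le1$, then $1\le r\le1+1/s$. If $s\ge1$, then $|r-1|\le F\le1/s$, and $r\ge1-s^{-1}(1-s^{-1})\ge3/4$. ∎

### A.3 Proof of Lemma 5.1

The two facts in (9), and their use against adaptive queries, appear in Dorn et al. (2026); the inequality is their Theorem A.1. We include proofs for completeness. The computation below follows the matrix-valued Brascamp-Lieb inequality of Cordero-Erausquin (2019).

Until the last paragraph of this proof, rescale to $W=GG^\top/2$ and put $\nu=(m+5)/2$. On the positive definite cone, $W$ has density proportional to $e^{-V}$, where $V=\operatorname{tr}W-2\log\det W$. Moreover $\mathbb EW=\nu I$ and $\mathbb EW^{-1}=I/2$.

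Fix $g$ and the seed. By Gram-Schmidt and padding, we may assume that there are exactly $q<m(m+1)/2$ measurement matrices, and that they are symmetric and orthonormal. Applying Fubini's theorem one query at a time shows that the posterior has density proportional to $e^{-V}$ on an affine subspace of codimension $q$.

Denote posterior means by a bar, and set $S=\overline W/\nu$ and $M=2\overline{W^{-1}}$. We claim that
$$\operatorname{tr}(SM)=m-q/\nu,\qquad M\preceq S^{-1}.\tag{9}$$

**The identity.** Extended by zero, $e^{-V}$ is $C^1$ and decays exponentially. Integrating the divergence of $(W-\overline W)e^{-V}$ over the affine subspace gives
$$m(m+1)/2-q=\overline{\langle W-\overline W,\,I-2W^{-1}\rangle}=-2m+\nu\operatorname{tr}(SM).$$

**The inequality.** Use affine coordinates on the subspace, and write $E_i=\partial_iW$. Let $\Omega$ be a nonempty sublevel set $\{V<R\}$, which is a bounded smooth convex domain. Let $W_\Omega$ be the posterior mean conditional on $\Omega$. For a fixed $v\in\mathbb R^m$, put
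$$\Psi=e^{-V}W,\qquad F=W^{-1}v-W_\Omega^{-1}v.$$
Then $\int_\Omega\Psi F=0$. By the Lax-Milgram theorem and elliptic regularity, there is a smooth $h:\overline\Omega\to\mathbb R^m$ with zero normal derivative and $\sum_i\partial_i(\Psi h_i)=\Psi F$. Here subscripts on $h$ and $V$ denote derivatives.

Let $\omega=\sum_iE_ih_i$. Integration by parts gives
$$\mathcal I:=\int_\Omega F^\top\Psi F=-\sum_j\int_\Omega h_j^\top\Psi\,\partial_jF=\int_\Omega e^{-V}\omega^\top W^{-1}v.\tag{10}$$
Differentiating the equation for $h$ gives
$$\partial_jF=\Psi^{-1}\sum_i\partial_i(\Psi h_{ij})-\sum_i\big(W^{-1}E_jW^{-1}E_i+V_{ij}I\big)h_i.$$
Substitute this into the middle expression of (10) and integrate by parts again:
$$\mathcal I=\int_\Omega\sum_{i,j}h_{ij}^\top\Psi h_{ij}+\int_{\partial\Omega}\sum_{r,s}\Psi_{rs}\,\mathrm{II}(\nabla h^r,\nabla h^s)+\int_\Omega e^{-V}\Big(\omega^\top W^{-1}\omega+\sum_{i,j}V_{ij}h_i^\top Wh_j\Big).$$
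Here $h^r$ are the components of $h$, and $\mathrm{II}\succeq0$ is the second fundamental form of $\partial\Omega$. It arises from differentiating the boundary condition along the boundary. The first two terms are nonnegative.

For the last term, define the tensor
$$Y_{rst}=\sum_i(W^{-1/2}E_iW^{-1/2})_{rs}(W^{1/2}h_i)_t,$$
which is symmetric in $r,s$. Since $V_{ij}=2\operatorname{tr}(W^{-1}E_iW^{-1}E_j)$, we have $\sum_{i,j}V_{ij}h_i^\top Wh_j=2\|Y\|^2$.

For a unit vector $z$, the number $z^\top W^{-1/2}\omega$ is the inner product of $Y$ with the tensor $(z_r\delta_{st}+z_s\delta_{rt})/2$, whose squared norm is $(m+1)/2$. Hence $\omega^\top W^{-1}\omega\le\frac{m+1}2\|Y\|^2$, and
$$\mathcal I\ge\frac{m+5}{m+1}\int_\Omega e^{-V}\omega^\top W^{-1}\omega.$$
Applying Cauchy-Schwarz in (10) now gives $\mathcal I\le\frac{m+1}{m+5}\int_\Omega e^{-V}v^\top W^{-1}v$. On the other hand, expanding the definition gives $\mathcal I=\int_\Omega e^{-V}(v^\top W^{-1}v-v^\top W_\Omega^{-1}v)$. Rearranging and letting $R\to\infty$ proves $M\preceq S^{-1}$.

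**A bound for any output.** By (9), the singular values of $S^{1/2}M^{1/2}$ are at most one. Their sum is therefore at least the sum of their squares, which is $m-q/\nu$. By the polar decomposition, some orthogonal matrix $O$ satisfies
$$\|S^{1/2}-M^{1/2}O\|_F^2\le\operatorname{tr}S+\operatorname{tr}M-2m+2q/\nu.$$
The right side has mean $2q/\nu$, because $\mathbb ES=\mathbb EM=I$. For any unit vector $v$ computed from the answers,
$$v^\top Mv\le2v^\top Sv+2\|S^{1/2}-M^{1/2}O\|_F^2.$$
Taking expectations and using $\mathbb E\|W\|\lesssim\nu$ gives $\mathbb E[v^\top W^{-1}v]\lesssim1+q/m$. In the original scaling this reads
$$\mathbb E[v^\top W^{-1}v]\lesssim m+q.\tag{11}$$

**Conclusion.** In the original scaling, $\mathbb E\sum_i1/(W^{-1})_{ii}=2/3$. By Markov's inequality and the inequality between arithmetic and harmonic means, $\operatorname{tr}W^{-1}\ge m^2/67$ with probability at least $0.99$. By Lemma 5.2(i), $\sum_{j>10^6}\mu_j^{-1}\le0.0036\,m^2$ with probability at least $0.99$. On both events, $\mu_1^{-1}\gtrsim m^2$. Lemma 5.2(i) also gives $\mathbb E\|W^{-1}g\|^2\lesssim m^4$.

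Let $v_1$ be a unit eigenvector for $\mu_1$, and note that $\langle v_1,g\rangle$ is standard Gaussian. So there is an absolute constant $c_1>0$ such that, with probability at least $0.9$,
$$\mu_1^{-1}\ge c_1m^2,\qquad|\langle v_1,W^{-1}g\rangle|\ge2c_1m^2,\qquad\|W^{-1}g\|\le m^2/c_1.$$
Suppose that $\|u-W^{-1}g\|\le c_1m^2$ with probability above $1/2$. Then, with probability at least $0.4$, the vector $v=u/\|u\|$ satisfies
$$v^\top W^{-1}v\ge\langle v,v_1\rangle^2/\mu_1\gtrsim m^2.$$
By (11), $q\gtrsim m^2$ for large $m$. Choosing $c_0\le c_1$ small enough proves the lemma. ∎

## B The Multilevel Preconditioner

### B.1 One Level

**Lemma B.1.** *Let $P,P'$ be positive definite operators with bounded inverses, and let $B,c,\kappa\ge1$. Suppose that*
$$P^{-1}/\kappa\preceq R\preceq P^{-1},\qquad P/(Bc)\preceq P'\preceq cP.$$
*Define*
$$\tilde\kappa=Bc^2\kappa,\qquad\eta=\frac{\tilde\kappa}{c(1+\tilde\kappa)},\qquad R'=4\eta R(I-\eta P'R),\qquad\kappa'=1+\frac{\tilde\kappa-1}4.$$
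*Then $P'^{-1}/\kappa'\preceq R'\preceq P'^{-1}$.*

*Proof.* The operator $Y=\eta P'^{1/2}RP'^{1/2}$ has its spectrum in $[\frac1{1+\tilde\kappa},\frac{\tilde\kappa}{1+\tilde\kappa}]$. Hence $P'^{1/2}R'P'^{1/2}=4Y(I-Y)$ has its spectrum in $[\frac{4\tilde\kappa}{(1+\tilde\kappa)^2},1]$. Finally,
$$\frac{(1+\tilde\kappa)^2}{4\tilde\kappa}=1+\frac{(\tilde\kappa-1)^2}{4\tilde\kappa}\le\kappa'.\qquad∎$$

### B.2 Proof of Lemma 5.4

**Levels.** Put
$$B=2^{(a+2)/2},\qquad J=\lfloor\log_Bm^2\rfloor,\qquad\tau_\ell=\tau B^{J-\ell}\quad(0\le\ell\le J),\qquad\varrho=2^{1/a-1/2}.$$
Then $m\le D(\tau_0)\lesssim m$ and $D(\tau_{\ell+1})=2\varrho D(\tau_\ell)$. With $\chi=\min\{\varrho,1/\varrho\}^{1/4}$, set
$$\delta_\ell=\frac1{100}\begin{cases}\max\{\chi^\ell,\chi^{J-\ell}\},&a\ne2,\\ \max\{(J+1)^{-1},2^{-(J-\ell)/4}\},&a=2.\end{cases}$$
In both cases $\sum_\ell\delta_\ell\lesssim1$ and $\delta_J=0.01$.

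Level $\ell$ uses a batch $X_\ell$ of $N_\ell=\lceil C_1D(\tau_\ell)/\delta_\ell^2\rceil$ examples. Let $P_\ell=X_\ell^\top X_\ell/N_\ell+\tau_\ell I$. Since $J+1\le3m$, all levels satisfy (4) with probability at least $1-3me^{-C_0m}$. On this event, with $c_\ell=e^{\delta_\ell+\delta_{\ell+1}}$,
$$P_\ell/(Bc_\ell)\preceq P_{\ell+1}\preceq c_\ell P_\ell.$$

**Construction.** Compute the Gram matrix of the first batch, using $N_0^2$ queries. The operator
$$R_0=P_0^{-1}=\tau_0^{-1}\big(I-X_0^\top(X_0X_0^\top+N_0\tau_0I)^{-1}X_0\big)$$
can then be applied with $N_0$ queries. Starting from $\kappa_0=1$, use Lemma B.1 to obtain $R_1,\dots,R_J$. We have $\kappa_{\ell+1}\le1+(B/4)c_\ell^2\kappa_\ell$ and $\prod_\ell c_\ell^2\lesssim1$. Therefore
$$\kappa_J\lesssim\sum_{i=0}^J(B/4)^i\lesssim\begin{cases}1,&a<2,\\J+1,&a=2,\\(B/4)^J,&a>2.\end{cases}$$

Apply Lemma B.1 another $\lceil\log_4(100\kappa_J)\rceil$ times, now with $P'=P=P_J$ and with both comparison parameters equal to one. Each application divides $\kappa-1$ by four. The resulting operator $R_\tau$ satisfies $P_J^{-1}/1.01\preceq R_\tau\preceq P_J^{-1}$. Since $\delta_J=0.01$, this gives the claimed approximation.

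**Examples.** For $a\ne2$,
$$N_\ell\lesssim\min\big\{m(2\varrho\chi^{-2})^\ell,\ D(\tau)(2\varrho\chi^2)^{-(J-\ell)}\big\}.\tag{12}$$
We have $2\varrho\chi^2>1$ because $\varrho>2^{-1/2}$. For $a=2$ we have $N_\ell\lesssim D(\tau)2^{-(J-\ell)/2}$. In every case $\sum_\ell N_\ell\lesssim D(\tau)$.

**Queries.** Applying $R_{\ell+1}$ takes two applications of $R_\ell$ and $N_{\ell+1}$ further queries. The total number of queries is therefore
$$\lesssim N_0^2+\sqrt{\kappa_J}\sum_{\ell=0}^J2^{J-\ell}N_\ell.$$

- If $a>2$, then $\varrho<1$. The first bound in (12) gives $O\big(m^2+B^{J/2}m\sum_\ell\varrho^{\ell/2}\big)=O(m^2)$.
- If $a<2$, then $\varrho>1$ and $N_0\lesssim m$. The second bound in (12) gives $O\big(m^2+D(\tau)\sum_\ell\varrho^{-(J-\ell)/2}\big)=O(m^2+D(\tau))$.
- If $a=2$, then $m^2=D(\tau)$, $N_0\lesssim(J+1)^2m$ and $N_\ell\lesssim(J+1)^2D(\tau)2^{-(J-\ell)}$. The total is $O((J+1)^4D(\tau))$. ∎

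## C Proof of Proposition 4.3 and Corollary 4.4

Take $H=\operatorname{diag}(i^{-a})$. The posterior covariance $\Pi$ of $\theta^*$ depends only on $X$, and every estimator has $\mathbb E[\mathcal E(w)\mid X]\ge\frac12\operatorname{tr}\Pi$.

The operator $H^\beta-\Pi$ has rank at most $n$ and lies between $0$ and $H^\beta$. Hence $\operatorname{tr}\Pi\ge\sum_{i>n}i^{-b}$, and accuracy requires $n\gtrsim k$.

Now let $\sigma>0$, and let $Z_{\cdot i}$ be the $i$-th column of $Z$. Revealing all other coordinates of $\theta^*$ can only decrease the posterior variance of $\theta_i^*$. Thus
$$\Pi_{ii}\ge\big(i^b+\|Z_{\cdot i}\|^2/\sigma^2\big)^{-1}.$$
Let $s=\lfloor ck\rfloor$. With probability at least $1/2$, we have $\sum_{i\le s}\|Z_{\cdot i}\|^2\le2ns$. Jensen's inequality then gives $\operatorname{tr}\Pi\ge s/(s^b+2n/\sigma^2)$. If $n\le\sigma^2s^b$, this is at least $s^{1-b}/3$, which exceeds $2\varepsilon$ for small $c$. Hence $n\gtrsim\sigma^2k^b$, and Proposition 4.3 follows.

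The upper bounds in Corollary 4.4 are Theorem 4.2. For $a>2$, the lower bound combines Proposition 4.3 with Theorem 4.1. For $a\le2$, it follows from Proposition 4.3 alone, since $k^{2a/(a+2)}\le k$. ∎

## References

- Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.
- Arjevani, Y. and Shamir, O. (2016). Dimension-free iteration complexity of finite sum optimization problems. arXiv:1606.09333.
- Axelsson, O. and Vassilevski, P. (1989). Algebraic multilevel preconditioning methods I. *Numerische Mathematik* 56.
- Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. arXiv:1911.02212.
- Cordero-Erausquin, D. (2019). On matrix-valued log-concavity and related Prékopa and Brascamp-Lieb inequalities. arXiv:1801.04862.
- Dereziński, M., Epperly, E. and Meyer, R. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
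- Dereziński, M. and Sidford, A. (2025). Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.
- Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N. and Gasnikov, A. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
- Lee, Y. T. and Sidford, A. (2013). Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. arXiv:1305.1922.
- Lin, J. and Rosasco, L. (2017). Optimal rates for multi-pass stochastic gradient methods. *JMLR* 18.
- Lin, L., Wu, J. and Bartlett, P. (2025). Improved scaling laws in linear regression via data reuse. arXiv:2506.08415.
- Mokhtari, A., Daneshmand, H., Lucchi, A., Hofmann, T. and Ribeiro, A. (2016). Adaptive Newton method for empirical risk minimization to statistical accuracy. *NeurIPS*.
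- Pan, V. and Schreiber, R. (1991). An improved Newton iteration for the generalized inverse of a matrix, with applications. *SIAM J. Sci. Stat. Comput.* 12.
- Pillaud-Vivien, L., Rudi, A. and Bach, F. (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*.
- *Preconditioning and momentum are all you need for high-dimensional linear regression* (2026). arXiv:2612.08755.
- Rudi, A., Carratino, L. and Rosasco, L. (2017). FALKON: An optimal large scale kernel method. *NeurIPS*.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
- Yarotsky, D. (2025). Corner gradient descent. arXiv preprint.
- Zou, D., Wu, J., Braverman, V., Gu, Q. and Kakade, S. (2022). Risk bounds of multi-pass SGD for least squares in the interpolation regime. arXiv:2203.03159.
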